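\documentclass[11pt,oneside,notitlepage]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}

\def\BB{\mathbb B}
\def\RR{\mathbb R}
\def\cH{\mathcal H}

\begin{document}

\title{On the Splitting Theorems for Pseudo-Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the theorems of Boros and Gruber on splitting common parts, for both positive and negative terms, from a single factorization, and obtain their theorem on multiple splits by a substitution. We also show that the fewest positive quadratic terms in a quadratization of $x_1\cdots x_d$ is $\lceil\log_2 d\rceil$, rather than the conjectured $d-1$.
\end{abstract}

\section{Introduction}

A pseudo-Boolean function assigns a real number to each point of $\BB^n$, where $\BB=\{0,1\}$. With the notation $[n]=\{1,\ldots,n\}$ and $x_S=\prod_{j\in S}x_j$, it can be written in exactly one way as
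\[
f(x)~=~\sum_{S\subseteq[n]}a_Sx_S .
\]
Many problems of combinatorial optimization and computer vision ask for the minimum of such a polynomial, and the best developed tools apply to the quadratic case; see \cite{BH02,KZ04}. It is therefore useful to trade high degree for additional variables.

Boros and Gruber \cite{BG12} proved three theorems of this kind. Their principal one lowers the degrees of a whole family of positive terms having a common factor, at the price of one new variable. It underlies the method of Fix, Gruber, Boros and Zabih \cite{FGBZ11,FGBZ15}. The other two treat a family of negative terms, and the splitting of one term into many pieces.

\bigskip

Below we prove all three at full strength, keeping their original numbers. For the principal result, Theorem~\ref{t-pos}, and for its negative counterpart, the whole argument is that
\begin{equation}\label{e-key}
(1-w)a+wb-ab~=~(a-w)(a-b)\qquad\text{whenever } a^2=a,
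\end{equation}
and that the product on the right is nonnegative for binary $a,b,w$. The earlier proofs are already short and elementary. What the factorization saves is their separate evaluations and estimates, and the need for a second argument for negative terms. Afterwards we settle the conjecture of \cite{BG12} on positive quadratic terms. That section is not needed for the three proofs.

\section{Basic Model and Literature Review}

We write $\overline{z}=1-z$, and call an element of $\BB$ a \emph{bit}. Every product $x_S$ is a bit, including $x_\emptyset=1$. A \emph{quadratization} of $f:\BB^n\to\RR$ is a multilinear polynomial $g(x,w)$ of degree at most two for which
\[
f(x)~=~\min_{w\in\BB^m}g(x,w)\qquad\text{for every }x\in\BB^n .
\]
A term is \emph{positive} or \emph{negative} according to the sign of its coefficient. A function $g$ is \emph{submodular} if $g(z)+g(z')\geq g(z\vee z')+g(z\wedge z')$ for all binary vectors $z,z'$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Affine functions and the terms $-z_iz_j$ satisfy this inequality, and hence so does every quadratic polynomial without positive quadratic terms. Such polynomials can be minimized by a minimum cut computation, which is the reason for wanting few positive quadratic terms.

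\subsection{Literature Review}

Rosenberg \cite{Ros75} substitutes a new variable for a product of two variables, and enforces the substitution with a heavily weighted penalty. For a negative term no such weight is needed. Kolmogorov and Zabih \cite{KZ04} for $s=3$, and Freedman and Drineas \cite{FD05} in general, gave the first of the equalities
\begin{equation}\label{e-neg}
-\prod_{j=1}^s z_j=\min_{v\in\BB}\,v\Bigl(s-1-\sum_{j=1}^s z_j\Bigr),
\qquad
-\prod_{j=1}^s \overline{z}_j=\min_{v\in\BB}\,\overline{v}\Bigl(\sum_{j=1}^s z_j-1\Bigr).
\end{equation}
The second is its complemented form, which appears in \cite{BG12}. In each, the parenthesis equals $-1$ when the product is $1$ and is nonnegative otherwise, and no positive quadratic term is created.

For a positive term of degree $d$, Ishikawa \cite{Ish11} uses $\lfloor (d-1)/2\rfloor$ new variables. Boros, Crama and Rodr\'{\i}guez-Heck \cite{BCR20} lowered this to the optimal $\lceil\log_2d\rceil-1$. Both constructions have at least $\binom d2$ positive quadratic terms. Many further methods are collected in \cite{Dat19}.

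\bigskip

The closest work to ours is \cite{BG12} itself. To split off a common part $x_C$, its authors check that $w=x_C$ gives the correct value, and then establish one inequality for $w=0$ and another for $w=1$. For negative terms they make a second check and use two further inequalities. The only other proof we know, recalled from \cite{FGBZ11,FGBZ15}, considers the two values of the common part in turn, and minimizes over $w$ for each.

The statements of Theorems~\ref{t-split}--\ref{t-neg} and the minimizer $w=x_C$ all come from these papers. Let us also note that the inequality $\overline{w}a+wb\geq ab$ is the classical consensus rule of Boolean algebra; see \cite{CH11}. Our contribution to these theorems is to factor the gap in this rule as in \eqref{e-key}, so that the lower bound and the minimizer are read from the same expression, for both signs.

\section{Multiple Splits of Terms}

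We begin with a single term. Following \cite{BG12}, consider functions $\phi_1,\ldots,\phi_q:\BB^p\to\BB$ whose sum has minimum $1$, while the sum of any proper subfamily vanishes somewhere. As the functions are nonnegative, this says that for $I\subseteq[q]$
\begin{equation}\label{e-cond}
\min_{y\in\BB^p}\sum_{i\in I}\phi_i(y)~=~
\begin{cases}1&\text{if } I=[q],\\ 0&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[\cite{BG12}]\label{t-split}
If \eqref{e-cond} holds and $P_1\cup\cdots\cup P_q=[d]$, then for every $x\in\BB^d$
\begin{equation}\label{e-split}
x_1\cdots x_d~=~\min_{y\in\BB^p}\sum_{i=1}^q\phi_i(y)\,x_{P_i}.
\end{equation}
\end{theorem}

\begin{proof}
Put $I=\{i\mid x_{P_i}=1\}$ in \eqref{e-cond}. Its left side becomes the minimum in \eqref{e-split}, and its right side becomes $x_{P_1}\cdots x_{P_q}=x_1\cdots x_d$.
\end{proof}

\noindent\textbf{Remarks and Examples}:
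\begin{itemize}
\item For $d=q$ and $P_i=\{i\}$, equality \eqref{e-split} is exactly \eqref{e-cond}. The hypothesis is thus necessary for \eqref{e-split} to hold for all covers.
\item The pair $\phi_1=\overline{y}$, $\phi_2=y$ expresses that the product of two bits is their minimum.
\end{itemize}

\section{Splitting of Common Parts}

We come to the principal theorem, in which many terms share one new variable.

\begin{theorem}[\cite{BG12}]\label{t-pos}
Suppose that $C\subseteq[n]$, $\cH\subseteq 2^{[n]\setminus C}$, and $\alpha_H\geq0$ for $H\in\cH$. Then for every $x\in\BB^n$
\begin{equation}\label{e-pos}
\sum_{H\in\cH}\alpha_H\,x_Cx_H~=~\min_{w\in\BB}\sum_{H\in\cH}\alpha_H\bigl(\overline{w}\,x_C+w\,x_H\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Since $x_C^2=x_C$, the sum on the right minus the left side equals
\begin{equation}\label{e-gap}
\sum_{H\in\cH}\alpha_H\,(x_C-w)(x_C-x_H).
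\end{equation}
This vanishes at $w=x_C$, and it is never negative, because a bit cannot lie strictly between two bits.
\end{proof}

The same expression takes care of negative terms.

\begin{theorem}[\cite{BG12}]\label{t-neg}
Under the same assumptions, for every $x\in\BB^n$
\begin{equation}\label{e-negcommon}
-\sum_{H\in\cH}\alpha_H\,x_Cx_H~=~\min_{w\in\BB}\sum_{H\in\cH}\alpha_H\,w\,(1-x_C-x_H).
\end{equation}
\end{theorem}

\begin{proof}
The difference is now $\sum_{H\in\cH}\alpha_H(x_C-w)(x_C-1+x_H)$, that is, \eqref{e-gap} with the bit $1-x_H$ in place of the bit $x_H$. Its minimum is therefore again zero.
\end{proof}

\noindent\textbf{Remarks and Examples}:
\begin{itemize}
\item Expression \eqref{e-gap} is a penalty for violating $w=x_C$, in the spirit of \cite{Ros75}. No large weight is required, since adding it to the left side of \eqref{e-pos} already cancels the long terms. It also gives the exact cost of the other choice $w=1-x_C$, namely $\sum_H\alpha_H|x_C-x_H|$.

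\item The differences in the two theorems vanish at the same $w$. Hence positive and negative terms with the common part $C$ can share a single new variable. This can also be seen from the proofs in \cite{BG12}.

\item Only $x_C$ has to be a bit, because neither $0$ nor $1$ lies strictly between two points of $[0,1]$. Both theorems remain true when the $x_H$ are replaced by arbitrary functions with values in $[0,1]$, and when $w$ ranges over $[0,1]$.

\item For completeness, here is the consequence stated in the conclusions of \cite{BG12}: every $f$ has a quadratization with at most $n-1$ positive quadratic terms. For $i=1,\ldots,n-1$ in turn, collect the current positive terms $x_S$ with $|S|\geq2$ and $\min S=i$. By \eqref{e-pos} with $C=\{i\}$ and $w=\overline{u}_i$, they can be replaced by
\[
\Bigl(\sum_H\alpha_H\Bigr)u_ix_i+\sum_H\alpha_Hx_H-\sum_H\alpha_Hu_ix_H .
\]
The middle sum involves only indices larger than $i$. At the end, the only positive nonlinear terms are thus the multiples of $u_ix_i$, and \eqref{e-neg} quadratizes the negative terms.
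\end{itemize}

\section{Positive Quadratic Terms}

Boros and Gruber conjectured that every quadratization of $x_1\cdots x_d$ has at least $d-1$ positive quadratic terms, and the question of a lower bound was raised again in \cite{ABCG16}. The next theorem shows that the conjecture is false for all $d\geq4$. We are not aware of an earlier solution. The construction combines the binary tree splits of \cite{BG12} with the device, familiar from the network models of roof duality \cite{BH02}, of representing a bit and its complement separately.

\begin{theorem}\label{t-log}
For $d\geq2$, the least number of positive quadratic terms in a quadratization of $x_1\cdots x_d$ is $\lceil\log_2d\rceil$.
\end{theorem}

\begin{proof}
Let $g(z)$, where $z=(x,w)$, be a quadratization with $\ell$ positive quadratic terms. Each of them can be written as $\beta z_sz_t=\min\{\beta z_s,\beta z_t\}$. Choosing one of the two options for each term, we express $g$ as the pointwise minimum of $2^\ell$ polynomials $g_\sigma$ of degree at most two. These have no positive quadratic terms, and so are submodular.

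For each $j\in[d]$ there is a zero $z^j$ of $g$ whose $x$-part has its only $0$ in position $j$. It is a zero of some $g_\sigma$. If $2^\ell<d$, then one $g_\sigma$ vanishes at both $z^i$ and $z^j$ for some $i\neq j$. The $x$-part of $z^i\vee z^j$ is all ones, and $g_\sigma\geq g\geq x_1\cdots x_d$ everywhere, so
\[
0~=~g_\sigma(z^i)+g_\sigma(z^j)~\geq~g_\sigma(z^i\vee z^j)+g_\sigma(z^i\wedge z^j)~\geq~1+0 .
\]
This contradiction proves $\ell\geq\lceil\log_2d\rceil$.

Now let $k=\lceil\log_2d\rceil$, and choose distinct vectors $c^1,\ldots,c^d\in\BB^k$. With new variables $u_{r,0},u_{r,1}$ for $r\in[k]$, define
\[
h(x,u)~=~1+d\sum_{r=1}^k\overline{u}_{r,0}\,\overline{u}_{r,1}-\sum_{j=1}^d\overline{x}_j\prod_{r=1}^k\overline{u}_{r,c^j_r}.
\]
The last sum is at most $d$. If two of its summands equal $1$, then their vectors differ in some position $r$, which forces $\overline{u}_{r,0}\overline{u}_{r,1}=1$. Hence $h\geq0$ always. If $x_j=0$, we obtain $h=0$ by setting $u_{r,c^j_r}=0$ for all $r$ and the remaining $u$-variables to $1$. If $x$ is all ones, then $h\geq1$, with equality when $u$ is all ones. Thus $\min_uh(x,u)=x_1\cdots x_d$. By the second equality of \eqref{e-neg},
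\[
g(x,u,v)~=~1+d\sum_{r=1}^k\overline{u}_{r,0}\,\overline{u}_{r,1}+\sum_{j=1}^d\overline{v}_j\Bigl(x_j+\sum_{r=1}^k u_{r,c^j_r}-1\Bigr)
\]
is a quadratization of $x_1\cdots x_d$. After expansion, its only positive quadratic terms are the $k$ terms $d\,u_{r,0}u_{r,1}$.
\end{proof}

\section{Conclusions}

Splitting off a common part amounts to adding the sum \eqref{e-gap}, whose sign and zero are visible from its factors. Complementing $x_H$ passes from positive to negative terms, and the theorem on multiple splits is an instance of its own hypothesis. None of these proofs relies on an outside result.

Theorem~\ref{t-log} leaves a natural trade-off open. Its construction uses $d+2\lceil\log_2d\rceil$ new variables, whereas that of \cite{BCR20} uses logarithmically many new variables and quadratically many positive terms. How many new variables are needed when only $O(\log d)$ positive quadratic terms are allowed? Does the bound $d-1$ become valid if products of two new variables are forbidden?

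\end{document}
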